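\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\mathrm{Var}}

\title{Kernel Misspecification without a Curse of Dimensionality:\\ Sharp Comparison of Mat\'ern Posterior Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy Gaussian process design ranks candidates by their posterior variance under a surrogate kernel, and spectral bounds on the cost of a wrong surrogate deteriorate with the input dimension. We ask how far apart the posterior variances $P_1,P_2$ of two isotropic Mat\'ern kernels can be when both are computed from the same data. For smoothness parameters $\nu_1<\nu_2$ we prove that $cP_1^{\kappa}\le P_2\le CP_1$, with constants independent of the dimension, of the number and position of the observations, and of their noise variances. The optimal exponent is $\kappa=\nu_2/\nu_1$ when $\nu_1<1$, and $\kappa=\min\{\nu_2,2\}$ when $1<\nu_1<\nu_2\le\nu_1+1$. This settles all three pairs among the Mat\'ern-$1/2$, $3/2$ and $5/2$ kernels. The proof shows that the square of the function representing the kriging error is smoother than the function itself. As consequences we obtain a dimension-free guarantee for greedy selection under a partition matroid, with a sharp leading penalty, and we show that the points which a set determines for fractional Brownian motion on Hilbert space do not depend on the Hurst index. Isotropy is essential: an arbitrarily small anisotropy rules out every dimension-free comparison.
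\end{abstract}

\section{Introduction}

Information-gain design with a Gaussian process (GP) repeatedly selects the candidate whose posterior variance is largest relative to its noise. The kernel behind that variance is a modeling choice. \citet{pourhabib2026} makes the choice for the annotation of text embeddings, with a Mat\'ern-$1/2$ surrogate in 30 dimensions, and bounds the information lost when the truth is a different Mat\'ern kernel. He also evaluates the bound and finds it vacuous. A factor of two in the length scale produces a spectral ratio of $2^{31}$, and for a smoother truth the hypothesis of the bound fails by many orders of magnitude. He concludes that the curse of dimensionality reappears in the misspecification constants.

We ask whether this curse belongs to the posterior variances or only to the method of comparing them. Suppose a data set predicts $f(x)$ almost perfectly under one Mat\'ern kernel. Must it predict $f(x)$ well under every other, at a rate that is the same in all dimensions?

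Neither standard method answers this. The first compares spectral densities, whose ratio is unbounded when the smoothness differs. The second compares each variance with the distance from $x$ to the nearest observation. It works in a fixed dimension, but in high dimension the variance can be arbitrarily small while every observation is at distance at least one.

We show that the answer is yes, for arbitrary designs and arbitrary heteroscedastic noise, and we find the optimal rate for the kernels in common use. The argument uses the optimality of the kriging weights in place of the geometry of the design. Section~\ref{sec:formulation} fixes the setting, Section~\ref{sec:theory} states the results, and the appendices contain the proofs.

\section{Problem Formulation}
\label{sec:formulation}

\subsection{Kernels and Posterior Variance}

The unit-variance Mat\'ern kernel with smoothness $\nu>0$ and length scale $\ell$ is the Gaussian scale mixture
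\begin{equation}
\K(x,y)=\int_0^\infty e^{-t\|x-y\|^2}m_{\nu,\alpha}(t)\,dt,\qquad
m_{\nu,\alpha}(t)=\frac{(\alpha^2/4)^\nu}{\Gamma(\nu)}\,t^{-1-\nu}e^{-\alpha^2/(4t)},\qquad \alpha=\frac{\sqrt{2\nu}}{\ell}. \label{eq:matern}
\end{equation}
Unlike the spectral density, the mixing density does not involve the dimension.

A \emph{design} $\cS$ is a finite list of points $x_i\in\R^d$ with noise variances $\sigma_i^2\ge0$. For $f\sim\mathcal{GP}(0,\K)$ we observe $Y_i=f(x_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$, and write
\[
P_{\K}(x\mid\cS)=\Var\big(f(x)\mid Y_{\cS}\big).
\]
Throughout, $c$ and $C$ are positive constants that depend only on the smoothness parameters and length scales of the kernels involved. They may change from line to line. They never depend on $d$, on $x$, or on the design.

\subsection{Stratified Greedy Selection}

We use the selection problem of \citet{pourhabib2026}. A design $D$ has already been observed. A finite pool of candidates, with noise variances $\sigma^2(x)\ge\sigma^2_{\min}>0$, is partitioned into at least $B$ non-empty strata. A feasible batch contains at most $B$ candidates, no two from the same stratum. Its value is the information gain $F_{\K}(\cS)=I(Y_{\cS};f\mid Y_D)$, a monotone submodular function with marginal gains
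\begin{equation}
\Delta F_{\K}(x\mid\cS)=\tfrac12\log\Big(1+\frac{P_{\K}(x\mid D\cup\cS)}{\sigma^2(x)}\Big)\ \le\ L:=\tfrac12\log\big(1+\sigma_{\min}^{-2}\big). \label{eq:gain}
\end{equation}
The greedy rule builds $\cS_{greedy}$ in $B$ steps, each time taking the feasible candidate with the largest marginal gain under a surrogate $\Phi$. The batch is evaluated under the true kernel $\K^*$, and $OPT$ is the largest value of $F_{\K^*}$ over feasible batches.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Posterior Variance under Misspecified Smoothness}

\begin{theorem}[Dimension-Free Comparison]
\label{thm:main}
Let $\K_1,\K_2$ be Mat\'ern kernels with smoothness $\nu_1<\nu_2$ and arbitrary length scales. Put
\[
\kappa=\begin{cases}\nu_2/\nu_1 & \text{if }\nu_1<1,\\
\min\{\nu_2,\ 2^{\lceil\nu_2-\nu_1\rceil}\} & \text{if }\nu_1>1.\end{cases}
\]
For every $d$, every design $\cS$ in $\R^d$ and every $x\in\R^d$,
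\begin{equation}
c\,P_{\K_1}(x\mid\cS)^{\kappa}\ \le\ P_{\K_2}(x\mid\cS)\ \le\ C\,P_{\K_1}(x\mid\cS). \label{eq:main}
\end{equation}
If $\nu_1<1$, or if $1<\nu_1<\nu_2\le\nu_1+1$, then no smaller exponent is possible, even for noiseless designs with $d\le2$. If $\nu_1=1$, then \eqref{eq:main} holds for every $\kappa>\nu_2$, with $c$ depending also on $\kappa$.
\end{theorem}

The optimal exponents for $(\nu_1,\nu_2)=(\frac12,\frac32)$, $(\frac12,\frac52)$ and $(\frac32,\frac52)$ are thus $3$, $5$ and $2$. The two regimes react differently to a small error in smoothness. For $\nu_1<1$ the exponent tends to $1$ as $\nu_2\downarrow\nu_1$. For $\nu_1>1$ it does not, and for $\nu_1\ge2$ an arbitrarily small error already forces the exponent $2$.

The substance of the theorem is the left inequality, and its main step is the following.

\begin{lemma}[Squaring]
\label{lem:squaring}
Let $0<\varepsilon\le1$ and $\varepsilon<\nu$. If $\K_1$ and $\K_2$ have smoothness $\nu$ and $\nu+\varepsilon$, then $P_{\K_2}(x\mid\cS)\ge c\,P_{\K_1}(x\mid\cS)^2$.
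\end{lemma}

To see the mechanism, suppose there is no noise. The kriging error under $\K_1$ is $\int f\,d\lambda$ for a signed measure $\lambda$ on $\cS\cup\{x\}$. Its representer $g=\int\K_1(\cdot,y)\,d\lambda(y)$ vanishes on $\cS$ and equals $P_{\K_1}(x\mid\cS)$ at $x$. A lower bound on $P_{\K_2}$ requires a smoother function with the same zeros. Squaring does not improve the smoothness of a general function. But the singularities of $g$, apart from the one at $x$, lie where $g$ vanishes, and so $g^2$ is smoother than $g$. We quantify this by an estimate whose error is a single correlation coefficient between two Gaussian vectors, which is why the dimension does not enter.

Iterating Lemma~\ref{lem:squaring} gives a poor exponent in general. We therefore iterate it only after rescaling the design so that the variance is of order one, where repeated squaring costs only a constant.

\paragraph{Relation to earlier work.}
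(i)~For noiseless data, $\nu\ne1$ and $r=\mathrm{dist}(x,\cS)\le1$, one has $c_d\,r^{2\nu}\le P_{\K}\le Cr^{2\min\{\nu,1\}}$. The lower bound is the bump-function argument behind strong local nondeterminism \citep{pitt1978}; see also \citet{karvonen2023}. These bounds give \eqref{eq:main} with exponent $\nu_2/\min\{\nu_1,1\}$ and a constant depending on $d$. Proposition~\ref{prop:aniso} below shows that $c_d\to0$. Theorem~\ref{thm:main} removes the dimension, allows noise, and improves the exponent, for example from $5/2$ to $2$ for the pair $(\frac32,\frac52)$.
(ii)~\citet{wang2020} and \citet{tuo2020} bound the error of kriging with the wrong smoothness through the fill distance and the mesh ratio. \citet{wenzel2024} compare kernel matrices of different smoothness up to a power of the separation distance. Their constants depend on $d$, and Theorem~\ref{thm:main} involves none of these quantities.
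(iii)~The gain of smoothness in a commutator goes back to \citet{calderon1965}. Our Lemma~\ref{lem:exchange} is a continuous analogue of the essential normality of the $d$-shift \citep{arveson1998}. The principle that zero sets need not depend on the degree of smoothness is known for analytic functions on the disc \citep{taylor1971}.

\subsection{Guarantees for Greedy Selection}

A change of length scale alone is much easier to handle. Spectral comparisons lose a factor $\rho^d$ when all length scales change by a factor $\rho$ \citep{capone2022}. For isotropic Mat\'ern kernels the Schur-product argument of \citet{oppenheim1930} avoids this loss. We record the elementary statement for completeness.

\begin{lemma}[Length Scale]
\label{lem:length}
If $\K$ and $\K'$ have the same smoothness $\nu$ and length scales $\ell$ and $\ell/\rho$, with $\rho\ge1$, then $P_{\K}\le P_{\K'}\le\rho^{2\nu}P_{\K}$ for every design and every point.
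\end{lemma}

\begin{theorem}[Dimension-Free Robust Guarantee]
\label{thm:greedy}
Let $\Phi$ and $\K^*$ be Mat\'ern kernels.
\begin{enumerate}
\item[(i)] If they have the same smoothness $\nu$ and their length scales differ by a factor $\rho\ge1$, then
\[
F_{\K^*}(\cS_{greedy})\ge\max\Big\{\frac{OPT}{1+\rho^{2\nu}},\ \frac{OPT-B\nu\log\rho}{2}\Big\}.
\]
\item[(ii)] If they are the kernels $\K_1,\K_2$ of Theorem~\ref{thm:main}, in either order, and $\theta=1/\kappa$, then
\[
F_{\K^*}(\cS_{greedy})\ge\frac{OPT-B\big[(1-\theta)L+C\big]}{1+\theta}.
\]
\item[(iii)] For $\nu_1<1$ the coefficient $1-\theta$ is optimal. For either order, every $B$ and every $\sigma_{\min}$, there is an instance on the line with $OPT\ge B[(1-\theta)L-C]$ and $F_{\K^*}(\cS_{greedy})\le CB$.
\end{enumerate}
\end{theorem}

Since $OPT\le BL$, a penalty of $L$ per step would be trivial. Parts (ii) and (iii) identify the fraction of $L$ that a wrong smoothness can cost. They also cover a surrogate that is smoother than the truth, which the spectral assumption of \citet{pourhabib2026} excludes.

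\begin{table}[h]
\centering
\caption{Lower bounds on $F_{\K^*}(\cS_{greedy})$ for a Mat\'ern-$1/2$ surrogate with length scale $\ell$ and $B=5$.}
\label{tab:diag}
\small
\begin{tabular}{lcc}
\toprule
\textbf{True kernel} & \textbf{\citet{pourhabib2026}, $d=30$} & \textbf{Theorem~\ref{thm:greedy}, any $d$}\\
\midrule
Mat\'ern-$1/2$, $\ell/2$ or $2\ell$ & $\frac12(OPT-53.7)$ & $\max\{\frac13OPT,\ \frac12(OPT-1.74)\}$\\[2pt]
Mat\'ern-$3/2$ & hypothesis fails & $\frac34(OPT-\frac{10}{3}L-C)$\\[2pt]
Mat\'ern-$5/2$ & hypothesis fails & $\frac56(OPT-4L-C)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Numerical diagnostics.}
Table~\ref{tab:diag} lists the truths examined by \citet{pourhabib2026}. The first row is informative on every pool. We have not optimized or evaluated the constants in the other two rows. Those rows describe the low-noise regime, uniformly over pools, and we do not claim that they certify anything at his noise floor, where $L\approx1.77$.

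\subsection{Anisotropy and Infinite Dimension}

Giving each coordinate its own length scale, as in automatic relevance determination, amounts to applying a diagonal matrix to the design. Here the dependence on dimension is real.

\begin{proposition}[Isotropy Is Necessary]
\label{prop:aniso}
Let $\K$ be a Mat\'ern kernel, $\sigma^2\ge0$ and $\varepsilon>0$. There are a dimension $d$ and a diagonal matrix $R$ with diagonal entries in $[1,1+\varepsilon]$ such that the standard basis $\cS=\{e_1,\dots,e_d\}$, observed with noise variance $\sigma^2$, satisfies
\[
P_{\K}(0\mid\cS)\ge c,\qquad P_{\K}(0\mid R\cS)\le\varepsilon.
\]
The constant $c$ depends only on $\K$.
\end{proposition}

The construction is a finite version of the determinism that \citet{levy1965} discovered for Brownian motion indexed by Hilbert space, where observations far from $x$ can determine the value at $x$ exactly. Our method shows that this phenomenon is the same for all fractional Brownian motions.

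For $H\in(0,1)$, let $X_H$ be the centered Gaussian field on a real Hilbert space with $X_H(0)=0$ and $\E(X_H(x)-X_H(y))^2=\|x-y\|^{2H}$. For a non-empty set $\cS$, let $V_H(x\mid\cS)$ be the infimum of $\E(X_H(x)-\sum_ib_iX_H(x_i))^2$ over finite sums with $x_i\in\cS$ and $\sum_ib_i=1$. If $0\in\cS$, this is the conditional variance of $X_H(x)$ given the field on $\cS$.

\begin{theorem}[Determinism Does Not Depend on the Hurst Index]
\label{thm:fbm}
For $H,H'\in(0,1)$ there are $c,C>0$, depending only on $H$ and $H'$, such that for every non-empty subset $\cS$ and every point $x$ of any real Hilbert space,
\[
c\,V_H(x\mid\cS)^{1/H}\le V_{H'}(x\mid\cS)^{1/H'}\le C\,V_H(x\mid\cS)^{1/H}.
\]
In particular, the set $\{x:V_H(x\mid\cS)=0\}$ is the same for all $H$.
\end{theorem}

In a fixed dimension $V_H^{1/(2H)}$ is comparable to $\mathrm{dist}(x,\cS)$. In Hilbert space it is not, but up to constants it still defines one effective distance that serves every $H$.

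\section{Conclusion}

The posterior variances of any two isotropic Mat\'ern kernels are polynomially related, uniformly in the dimension, the design and the noise. The exponential constants in spectral misspecification bounds therefore come from the method of comparison, and greedy design has guarantees that are the same in every dimension. Anisotropic errors admit no such variance comparison. We have not determined the optimal exponent when $\nu_1=1$, or when $\nu_1>1$ and $\nu_2>\nu_1+1$. Constants small enough for use at moderate noise also remain to be found.

\appendix

\section{Mathematical Background}

\subsection{Variational Form of the Posterior Variance}

We translate the target point to $x=0$. All signed measures on $\R^d$ below are real and finitely supported. Write $\hat\lambda(\omega)=\int e^{i\omega\cdot y}d\lambda(y)$, let $\xi_t\sim\mathcal N(0,2tI_d)$, and define
\[
\langle\lambda,\beta\rangle_t=\iint e^{-t\|y-z\|^2}d\lambda(y)\,d\beta(z)=\E\,\hat\lambda(\xi_t)\overline{\hat\beta(\xi_t)},\qquad\|\lambda\|_t^2=\langle\lambda,\lambda\rangle_t .
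\]
Then $\|\lambda\|_t\le\|\lambda\|_{TV}$, the sum of the absolute values of the atoms. For a weight vector $b$ let $\lambda_b=\delta_0-\sum_ib_i\delta_{x_i}$, and let $\Lambda=\mathrm{diag}(\sigma_i^2)$. The posterior variance is the least mean squared error of a linear predictor. For the kernel with mixing density $w$ it therefore equals
\begin{equation}
\cP(w,\Lambda)=\min_b\Big\{\int_0^\infty\|\lambda_b\|_t^2\,w(t)\,dt+b^\top\Lambda b\Big\}. \label{eq:var}
\end{equation}
This is non-decreasing in $w$ and in $\Lambda$, and $\cP(sw,s\Lambda)=s\cP(w,\Lambda)$. Hence $w\le sw'$ with $s\ge1$ implies $\cP(w,\Lambda)\le s\cP(w',\Lambda)$.

For $s\ge0$ the measure $e^{-s\|y\|^2}\lambda_b$ equals $\lambda_{b'}$ with $|b_i'|\le|b_i|$. Its Fourier transform is $\E\hat\lambda_b(\omega+\xi_s)$, so $\|\lambda_{b'}\|_t\le\|\lambda_b\|_{t+s}$ by Jensen's inequality. This gives the \emph{shift inequality}
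\begin{equation}
\cP(w,\Lambda)\le\int_0^\infty\|\lambda_b\|_{t+s}^2\,w(t)\,dt+b^\top\Lambda b\qquad\text{for all }b\text{ and all }s\ge0. \label{eq:shift}
\end{equation}

We work with the reference densities
\[
w_{\nu,T}(t)=T^\nu(T+t)^{-1-\nu},\qquad Q_\nu^T(\Lambda)=\cP(w_{\nu,T},\Lambda),\qquad w_\nu=w_{\nu,1},\qquad Q_\nu=Q^1_\nu(\Lambda).
\]
The quantity $Q_\nu^T(\Lambda)$ is non-increasing in $\nu$ and at most $\int w_{\nu,T}=1/\nu$. It equals $Q_\nu^1(\Lambda)$ for the design dilated by $\sqrt T$. Since $m_{\nu,\alpha}\le Cw_\nu$ and $w_\nu(t)\le Cm_{\nu,\alpha}(t+1)$, monotonicity and \eqref{eq:shift} with $s=1$ give
\begin{equation}
c\,Q_\nu\le P_{\K}(0\mid\cS)\le C\,Q_\nu \label{eq:equiv}
\end{equation}
for a Mat\'ern kernel $\K$ of smoothness $\nu$. It suffices to prove Lemma~\ref{lem:squaring} and Theorem~\ref{thm:main} for $Q_\nu$.

\subsection{Gebelein's Inequality}

Let $Z,Z'$ be jointly Gaussian standard vectors in $\R^d$ with $\E ZZ'^\top=\varrho I_d$. For square-integrable complex functions $U,V$,
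\begin{equation}
\big|\E\,U(Z)\overline{V(Z')}-\E U(Z)\,\overline{\E V(Z')}\big|\le|\varrho|\,\big(\Var\,U(Z)\ \Var\,V(Z')\big)^{1/2} \label{eq:gebelein}
\end{equation}
\citep{gebelein1941}. This holds in every dimension because, in the Hermite expansions of $U$ and $V$, the terms of total degree $k$ are paired with the factor $\varrho^k$. Equivalently, $\Var\,\E[U(Z)\mid Z']\le\varrho^2\,\Var\,U(Z)$.

\section{Proofs of Main Results}

\subsection{The Square of the Representer}

Fix a signed measure $\lambda$ and put
\[
a(t)=\|\lambda\|_t,\qquad h_u(y)=\int e^{-u\|y-z\|^2}d\lambda(z)=\E\big[e^{i\xi_u\cdot y}\,\overline{\hat\lambda(\xi_u)}\big].
\]
The measure $h_u\lambda$ has Fourier transform $\E[\overline{\hat\lambda(\xi_u)}\,\hat\lambda(\omega+\xi_u)]$. By Cauchy--Schwarz,
\begin{equation}
|h_u|\le a(u),\qquad\|h_u\lambda\|_t\le a(u)\,a(t+u). \label{eq:mult}
\end{equation}
For $0<u<N$ let $\xi\sim\mathcal N(0,2uI_d)$ and $\xi'\sim\mathcal N(0,2(N-u)I_d)$ be independent. Put $\zeta=\xi+\xi'$ and
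\[
q_{u,N}(\zeta)=\E\big[\hat\lambda(\xi)\hat\lambda(\xi')\mid\zeta\big].
\]
Norms and inner products of functions of $\zeta$ are taken in $L^2(\mathcal N(0,2NI_d))$. Multiplying the formulas for $h_u$ and $h_{N-u}$ shows that, for every signed measure $\beta$,
\begin{equation}
\int h_uh_{N-u}\,d\beta=\langle\hat\beta,q_{u,N}\rangle,\qquad\text{and}\qquad\|q_{u,N}\|\le a(u)\,a(N-u). \label{eq:product}
\end{equation}

The next lemma moves a low-frequency factor from the function $h_{N-u}$ onto the measure $\lambda$.

\begin{lemma}[Exchange]
\label{lem:exchange}
For $0<u,v\le N/2$,
\[
\big|\langle q_{u,N},q_{v,N}\rangle-\langle h_u\lambda,h_v\lambda\rangle_{N-u-v}\big|\le\frac{2\sqrt{uv}}{N}\,a(u)\,a(N-u)\,a(v)\,a(N-v).
\]
\end{lemma}

\begin{proof}
Let $\zeta\sim\mathcal N(0,2NI_d)$ be independent of a standard pair $(Z,Z')$ with correlation $\varrho$. Set
\[
\xi=\frac uN\zeta+\sqrt{\frac{2u(N-u)}N}\,Z,\qquad\eta=\frac vN\zeta+\sqrt{\frac{2v(N-v)}N}\,Z',
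\]
and let $U=\hat\lambda(\xi)\hat\lambda(\zeta-\xi)$, $V=\hat\lambda(\eta)\hat\lambda(\zeta-\eta)$ and $G(\varrho)=\E\,U\overline V$. For every $\varrho$, the vectors $\xi$ and $\zeta-\xi$ are independent with coordinate variances $2u$ and $2(N-u)$. So $\E|U|^2=a(u)^2a(N-u)^2$ and $\E[U\mid\zeta]=q_{u,N}$, and likewise for $V$.

At $\varrho=0$, the variables $U$ and $V$ are conditionally independent given $\zeta$. Hence $G(0)=\langle q_{u,N},q_{v,N}\rangle$.

At $\varrho_*=-\sqrt{uv/((N-u)(N-v))}\in[-1,0)$, the covariance of $\xi$ and $\eta$ vanishes. Then $\xi$, $\eta$ and $\omega=\zeta-\xi-\eta$ are independent, and $\omega$ has coordinate variance $2(N-u-v)$. Integrating first over $\xi$ and $\eta$,
\[
G(\varrho_*)=\E\Big[\overline{\hat\lambda(\eta)}\,\hat\lambda(\omega+\eta)\cdot\hat\lambda(\xi)\,\overline{\hat\lambda(\omega+\xi)}\Big]=\E\,\widehat{h_v\lambda}(\omega)\,\overline{\widehat{h_u\lambda}(\omega)}=\langle h_u\lambda,h_v\lambda\rangle_{N-u-v}.
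\]
Applying \eqref{eq:gebelein} conditionally on $\zeta$, and then Cauchy--Schwarz in $\zeta$, gives $|G(\varrho_*)-G(0)|\le|\varrho_*|(\E|U|^2\,\E|V|^2)^{1/2}$. Finally, $|\varrho_*|\le2\sqrt{uv}/N$.
\end{proof}

\begin{lemma}[Regularity of the Square]
\label{lem:regularity}
Let $0<\varepsilon\le1$ and $\varepsilon<\nu$. Put $g=\int_0^\infty h_u\,w_\nu(u)\,du$ and $A=\int_0^\infty a^2w_\nu$. For every signed measure $\beta$,
\[
\Big|\int g^2\,d\beta\Big|\le C\big(A+\|g\lambda\|_{TV}\big)\Big(\int_0^\infty\|\beta\|_t^2\,w_{\nu+\varepsilon}(t)\,dt\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $w=w_\nu$ and $W(t)=w(t)^2/w_{\nu+\varepsilon}(t)=(1+t)^\varepsilon w(t)$. Since $\varepsilon<\nu$, the function $W$ is decreasing and integrable. The interchanges of integration below are justified because $a$ is bounded.

\emph{Step 1: two error terms.} Define
\[
E_1(t)=\int_0^{t/2}\sqrt{\frac ut}\;w(u)a(u)a(t-u)\,du,\qquad E_2(t)=\int_0^\infty\min\Big\{1,\frac ut\Big\}w(u)a(u)a(t+u)\,du .
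\]
We claim that
\begin{equation}
\int_0^\infty\big(E_1^2+E_2^2\big)W\le CA^2. \label{eq:errors}
\end{equation}
For $u\le t$ we have $w(t)\le2^{1+\nu}w(t\pm u)$. Since $\varepsilon\le1$, we also have $\frac ut(1+t)^\varepsilon\le(\frac ut+u)^\varepsilon\le(1+u)^\varepsilon$. Therefore
\[
\int_u^\infty\frac ut\,a(t\pm u)^2\,W(t)\,dt\le C(1+u)^\varepsilon A .
\]
By Minkowski's integral inequality, $E_1$ and the part $u\le t$ of $E_2$ have $L^2(W)$ norm at most
\[
CA^{1/2}\int_0^\infty(1+u)^{\varepsilon/2}w(u)a(u)\,du\le CA\Big(\int_0^\infty W\Big)^{1/2}.
\]
For $u>t$ we have $w(u)\le2^{1+\nu}w(t+u)$, so the remaining part of $E_2$ is at most $CA$ pointwise, by Cauchy--Schwarz. This proves \eqref{eq:errors}.

\emph{Step 2: decomposition by total scale.} By symmetry,
\[
g^2=2\int_0^\infty\int_0^{N/2}w(u)w(N-u)\,h_uh_{N-u}\,du\,dN .
\]
Let $r_N=\int_0^{N/2}w(u)w(N-u)q_{u,N}\,du$. By \eqref{eq:product}, $|\int g^2d\beta|\le2\int\|\beta\|_N\|r_N\|\,dN$. By Cauchy--Schwarz it suffices to prove
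\begin{equation}
\int_0^\infty\frac{\|r_N\|^2}{w_{\nu+\varepsilon}(N)}\,dN\le C\big(A+\|g\lambda\|_{TV}\big)^2. \label{eq:goal}
\end{equation}
Let $\chi(z)=\max\{1-2z,0\}^3$, which is twice continuously differentiable, and put
\[
p_N=\int_0^{N/2}\chi(u/N)\,w(u)\,q_{u,N}\,du .
\]
For $u\le N/2$ the mean value theorem gives $|w(N-u)-w(N)\chi(u/N)|\le Cw(N)u/N$. Hence $\|r_N\|\le w(N)(\|p_N\|+CE_1(N))$, and the left side of \eqref{eq:goal} is at most $2\int\|p_N\|^2W(N)\,dN+CA^2$.

\emph{Step 3: exchange.} Expanding $\|p_N\|^2$ and applying Lemma~\ref{lem:exchange},
\[
\|p_N\|^2\le\int_0^{N/2}\!\!\int_0^{N/2}\chi(u/N)\chi(v/N)\,w(u)w(v)\,\langle h_u\lambda,h_v\lambda\rangle_{N-u-v}\,du\,dv+2E_1(N)^2 .
\]
Multiply by $W(N)$, integrate, and substitute $t=N-u-v$. With \eqref{eq:errors}, this gives
\begin{gather*}
\int_0^\infty\|p_N\|^2W(N)\,dN\le\int_0^\infty J(t)\,dt+CA^2,\\
J(t)=\int_0^\infty\!\!\int_0^\infty M_t(u,v)\,w(u)w(v)\,\langle h_u\lambda,h_v\lambda\rangle_t\,du\,dv,\\
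M_t(u,v)=W(t+u+v)\,\chi\Big(\frac u{t+u+v}\Big)\chi\Big(\frac v{t+u+v}\Big).
\end{gather*}

\emph{Step 4: cancellation.} The function $M_t$ is symmetric and $M_t(0,0)=W(t)$. For $k\le2$, the derivatives of order $k$ in $(u,v)$ of its first factor are at most $CW(t)t^{-k}$ in absolute value, and those of the other two factors are at most $Ct^{-k}$. So $|\partial_u^j\partial_v^kM_t|\le CW(t)t^{-j-k}$ for $j,k\in\{0,1\}$. Write
\[
M_t(u,v)=W(t)+n_t(u)+n_t(v)+e_t(u,v),\qquad n_t(u)=M_t(u,0)-M_t(0,0),
\]
so that $e_t$ is the mixed second difference of $M_t$. The derivative bounds give
\[
|n_t(u)|\le CW(t)\min\{1,u/t\},\qquad|e_t(u,v)|\le CW(t)\min\{1,u/t\}\min\{1,v/t\}.
\]
In each term that does not depend on $u$, or on $v$, integrate that variable exactly, using $\int w(u)\,h_u\lambda\,du=g\lambda$. Bound the remaining factors by \eqref{eq:mult}. The result is
\[
|J(t)|\le CW(t)\big(\|g\lambda\|_t+E_2(t)\big)^2 .
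\]
Since $\|g\lambda\|_t\le\|g\lambda\|_{TV}$ and $W$ is integrable, \eqref{eq:errors} now yields \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:squaring}]
Let $b$ attain $Q=Q_\nu$ in \eqref{eq:var}, and take $\lambda=\lambda_b$ above, so that $Q=A+b^\top\Lambda b$. The first-order conditions are $g(x_i)=\sigma_i^2b_i$. Since $A=\int g\,d\lambda=g(0)-b^\top\Lambda b$, we have $g(0)=Q$. Consequently
\[
g\lambda=Q\,\delta_0-\sum_i\sigma_i^2b_i^2\,\delta_{x_i},\qquad\|g\lambda\|_{TV}\le2Q .
\]
Also $|g|\le\int a\,w_\nu\le(Q/\nu)^{1/2}$ by \eqref{eq:mult}. Let $b'$ attain $Q'=Q_{\nu+\varepsilon}$. Lemma~\ref{lem:regularity} and Cauchy--Schwarz give
\[
Q^2=g(0)^2=\int g^2\,d\lambda_{b'}+\sum_ig(x_i)\,\sigma_i^2b_ib_i'\le CQ\sqrt{Q'}+(Q/\nu)^{1/2}\sqrt{QQ'} .
\]
Hence $Q'\ge cQ^2$.
\end{proof}

For any $\nu_1<\nu_2$, choose an integer $j$ such that $\varepsilon=(\nu_2-\nu_1)/j$ satisfies $\varepsilon\le1$ and $\varepsilon<\nu_1$. Applying the lemma $j$ times to the dilated design gives
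\begin{equation}
Q^T_{\nu_2}(\Lambda)\ge c\,Q^T_{\nu_1}(\Lambda)^{2^j}\qquad\text{for all }T>0\text{ and all }\Lambda. \label{eq:iterate}
\end{equation}

\subsection{Rescaling and the Optimal Exponent}

The next lemma says that a predictor which is accurate at scale $T$ can be modified to be accurate at all coarser scales.

\begin{lemma}[Localization]
\label{lem:local}
Let $\nu,T>0$ and suppose that $q=Q^T_\nu(\Lambda)\le4^{-2-\nu}$. Then there are weights $b'$ with $\sum_ib_i'=1$ and $b'^\top\Lambda b'\le4q$ such that
\[
\|\lambda_{b'}\|_t^2\le Cq\,\frac tT\quad(0<t\le T),\qquad\int_T^\infty\|\lambda_{b'}\|_t^2\,t^{-1-\nu}\,dt\le Cq\,T^{-\nu}.
\]
\end{lemma}

\begin{proof}
By dilation we may take $T=1$. Let $\lambda=\lambda_b$ attain $q$, and let $a(t)=\|\lambda\|_t$. Then $I:=\int_1^3a^2\le4^{1+\nu}q\le1/4$. Put
\[
\mu(s)=\E\hat\lambda(\xi_s),\qquad\psi(y)=\int_1^2e^{-s\|y\|^2}ds,\qquad\bar\mu=\int\psi\,d\lambda=\int_1^2\mu(s)\,ds .
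\]
Since $|\mu|\le a$, we have $\bar\mu^2\le I\le1/4$. Define $b_i'=b_i\psi(x_i)/(1-\bar\mu)$. These weights sum to one and satisfy $|b_i'|\le2|b_i|$, which gives the noise bound. Moreover $\lambda_{b'}=\gamma/(1-\bar\mu)$, where $\gamma=\psi\lambda-\bar\mu\delta_0$. With $\xi_s'\sim\mathcal N(0,2sI_d)$ independent of $\xi_t$,
\[
\hat\gamma(\xi_t)=\int_1^2\E\big[\hat\lambda(\xi_t+\xi'_s)\mid\xi_t\big]\,ds-\bar\mu .
\]

Let $t\le1$. The mean of $\hat\gamma(\xi_t)$ is $\int_2^{2+t}\mu-\int_1^{1+t}\mu$, whose square is at most $2tI$. By \eqref{eq:gebelein} and convexity, its variance is at most $\int_1^2\frac t{t+s}a(t+s)^2ds\le tI$. So $\|\gamma\|_t^2\le3tI$.

Let $t\ge1$. Jensen's inequality gives $\|\gamma\|_t^2\le2\int_1^2a(t+s)^2ds+2I$. Since $t^{-1-\nu}\le4^{1+\nu}w_\nu(t+s)$ for $s\le2$, the integral bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right inequality follows from $Q_{\nu_2}\le Q_{\nu_1}$.

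\emph{The left inequality.} For $\nu_1>1$, the exponent $2^{\lceil\nu_2-\nu_1\rceil}$ is \eqref{eq:iterate}. We now prove the exponent $\nu_2/\bar\nu$ for all $\nu_1\ne1$, where $\bar\nu=\min\{\nu_1,1\}$. Assume $p=Q_{\nu_1}>0$ and set
\[
T=(\nu_1p)^{-1/\bar\nu}\ge1,\qquad q=Q^T_{\nu_1}(T^{\bar\nu}\Lambda).
\]
If $q\le4^{-2-\nu_1}$, apply Lemma~\ref{lem:local} with noise $T^{\bar\nu}\Lambda$ and insert the resulting weights in the definition of $p$:
\[
p\le Cq\Big(\frac1T\int_0^T\frac{t\,dt}{(1+t)^{1+\nu_1}}+T^{-\nu_1}+T^{-\bar\nu}\Big)\le Cq\,T^{-\bar\nu}=C\nu_1\,q\,p .
\]
So $q\ge c$ in either case. By \eqref{eq:iterate}, $Q^T_{\nu_2}(T^{\bar\nu}\Lambda)\ge c$ as well. Since $w_{\nu_2,T}\le T^{\nu_2}w_{\nu_2}$ and $T^{\bar\nu}\le T^{\nu_2}$,
\[
c\le Q^T_{\nu_2}(T^{\bar\nu}\Lambda)\le T^{\nu_2}Q_{\nu_2}.
\]
This is $Q_{\nu_2}\ge c\,p^{\nu_2/\bar\nu}$. For $\nu_1=1$, apply the result with $\nu_0=\nu_2/\kappa<1$ in place of $\nu_1$, and use $Q_{\nu_0}\ge Q_1$.

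\emph{Optimality for $\nu_1<1$.} Let $k=\lfloor\nu_2\rfloor+1$ and $0<h\le1$. Take $x=0$ and $\cS=\{h,2h,\dots,kh\}\subset\R$, with common noise variance $\sigma^2$. The $k$-th difference, $\hat\lambda(\omega)=(1-e^{ih\omega})^k$, satisfies $\|\lambda\|_t^2\le C\min\{1,th^2\}^k$. On the other hand, for $t\ge2/h^2$ the matrix $(e^{-th^2(i-j)^2})_{i,j=0}^k$ has off-diagonal row sums below $1/2$, so $\|\lambda_b\|_t^2\ge1/2$ for every $b$. By \eqref{eq:var} and \eqref{eq:equiv},
\begin{equation}
P_{\K_2}(0\mid\cS)\le C(h^{2\nu_2}+\sigma^2),\qquad P_{\K_1}(0\mid\cS)\ge c\,h^{2\nu_1}. \label{eq:grid}
\end{equation}
Taking $\sigma=0$ and $h\to0$ excludes every exponent below $\nu_2/\nu_1$.

\emph{Optimality for $\nu_1>1$.} We build a noiseless design that reveals a derivative under $\K_2$ but not under $\K_1$. Keep $k$, let $\gamma=(\nu_1+\nu_2)/2$ and $0<r\le1$, and take in $\R^2$
\[
x=(0,r),\qquad z=(kh,h^\gamma),\qquad\cS_h=\{(jh,0):0\le j<k\}\cup\{z\}.
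\]
Under $\K_2$, the $k$-th forward difference of $f$ at $(0,0),\dots,(kh,0)$ has standard deviation $O(h^{\nu_2})$, as above. Replace its last term $f(kh,0)$ by $f(z)$ and divide by $h^\gamma$. The result is a function of the observations. It converges in mean square to $\partial_2f(0)$ as $h\to0$, because $\gamma<\nu_2$ and $f$ is continuously differentiable in mean square. For $1\le s<\min\{\nu_2,2\}$, the bound $|e^{iy}-1-iy|\le2|y|^s$ and $\int t^sw_{\nu_2}<\infty$ then give
\[
\limsup_{h\to0}P_{\K_2}(x\mid\cS_h)\le\E\big(f(x)-f(0)-r\,\partial_2f(0)\big)^2\le C_s\,r^{2s}.
\]
The reproducing kernel Hilbert space of $\K_1$ on $\R^2$ is the Sobolev space $H^{\nu_1+1}(\R^2)$, with an equivalent norm \citep[Ch.~10]{wendland2005}. Fix a smooth $\phi$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. For small $h$, the function
\[
G(y)=y_2\,\phi(y)-h^\gamma\phi\big(4(y-z)/h\big)
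\]
vanishes on $\cS_h$, equals $r$ at $x$, and has norm at most $C(1+h^{\gamma-\nu_1})\le C$. Hence $P_{\K_1}(x\mid\cS_h)\ge G(x)^2/\|G\|^2\ge cr^2$. Letting $h\to0$ and then $r\to0$ excludes every exponent below $\min\{\nu_2,2\}$.
\end{proof}

\subsection{Greedy Selection}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
The upper bound follows from $m_{\nu,\rho\alpha}\le\rho^{2\nu}m_{\nu,\alpha}$. For the lower bound we use that inverse gamma laws are self-decomposable \citep{halgreen1979}. That is, if $\tau$ has density $m_{\nu,\alpha}$, there is an independent $s\ge0$ such that $\tau+s$ has the law of $\rho^2\tau$, whose density is $m_{\nu,\rho\alpha}$. Average \eqref{eq:shift}, with $w=m_{\nu,\alpha}$, over $s$ and minimize over $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We start from the argument of \citet{fisher1978}. Let $x_i$ be the $i$-th greedy choice and $\cS_i=\{x_1,\dots,x_{i-1}\}$. Index an optimal batch of size $B$ as $o_1,\dots,o_B$, giving index $i$ to the element in the stratum of $x_i$ whenever there is one. Then $o_i$ is feasible at step $i$, so $\Delta F_\Phi(o_i\mid\cS_i)\le\Delta F_\Phi(x_i\mid\cS_i)$. Monotonicity and submodularity give
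\begin{equation}
OPT\le F_{\K^*}(\cS_{greedy})+\sum_{i=1}^B\Delta F_{\K^*}(o_i\mid\cS_i). \label{eq:fnw}
\end{equation}

\emph{Part (i).} By Lemma~\ref{lem:length} and \eqref{eq:gain}, $\Delta F_{\K}\le\Delta F_{\K'}\le\min\{\rho^{2\nu}\Delta F_{\K},\ \Delta F_{\K}+\nu\log\rho\}$. Whichever of the two kernels is the surrogate, it follows that
\[
\Delta F_{\K^*}(o_i\mid\cS_i)\le\min\big\{\rho^{2\nu}\Delta F_{\K^*}(x_i\mid\cS_i),\ \Delta F_{\K^*}(x_i\mid\cS_i)+\nu\log\rho\big\}.
\]
Sum over $i$ and use \eqref{eq:fnw}.

\emph{Part (ii).} H\"older's inequality gives $1+P^\theta/\sigma^2\le(1+P/\sigma^2)^\theta(1+1/\sigma^2)^{1-\theta}$ for $P\ge0$. With Theorem~\ref{thm:main},
\[
\Delta F_{\K_2}\le\Delta F_{\K_1}+C,\qquad\Delta F_{\K_1}\le\theta\,\Delta F_{\K_2}+(1-\theta)L+C .
\]
Apply one of these at $o_i$ to pass from $\K^*$ to $\Phi$, and the other at $x_i$ to pass back. In either order,
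\[
\Delta F_{\K^*}(o_i\mid\cS_i)\le\theta\,\Delta F_{\K^*}(x_i\mid\cS_i)+(1-\theta)L+C .
\]
Sum over $i$ and use \eqref{eq:fnw}.

\emph{Part (iii).} For bounded $L$ the claim is trivial, so let $\sigma=\sigma_{\min}$ be small. Let $D$ be the design of \eqref{eq:grid} with $h=\sigma^{1/\nu_2}$, and place a candidate at $0$ with noise variance $\sigma^2$. Its gains $g_1,g_2$ under $\K_1,\K_2$ satisfy $(1-\theta)L-C\le g_1\le L$ and $g_2\le C$. Add to the same stratum a distant candidate $o$, with noise chosen so that
\[
\tfrac12\log\big(1+1/\sigma^2(o)\big)=\begin{cases}g_1-1&\text{if }\Phi=\K_1,\\ g_2+1&\text{if }\Phi=\K_2.\end{cases}
\]
Both values lie in $(0,L)$, so $\sigma^2(o)\ge\sigma^2$. In each case the surrogate strictly prefers a candidate whose true gain is at most $C$, while the other has true gain at least $(1-\theta)L-C$. Take $B$ distant translates of this configuration as the strata. As the separations tend to infinity the cross-covariances vanish, and all marginal gains converge to these values.
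\end{proof}

\subsection{Anisotropy and Fractional Brownian Motion}

\begin{proof}[Proof of Proposition~\ref{prop:aniso}]
Let $m$ be the mixing density of $\K$. For the design $\{\sqrt{s_i}\,e_i\}$, the terms of $\hat\lambda_b(\xi_t)$ are independent. Splitting its second moment into squared mean and variance gives
\begin{equation}
0\le\|\lambda_b\|_t^2-\Big(1-\sum_ib_ie^{-s_it}\Big)^2\le\sum_ib_i^2. \label{eq:radial}
\end{equation}
With all $s_i=1$, this yields $P_{\K}(0\mid\cS)\ge\min_{z\in\R}\int(1-ze^{-t})^2m(t)\,dt>0$.

The functions $e^{-st}$, $s\in[1,1+\varepsilon]$, span a dense subspace of $L^2(m)$. Indeed, if $\phi$ is orthogonal to all of them, then the Laplace transform of $\phi m$ vanishes on an interval, so $\phi=0$. Choose $z_j\in\R$ and $s_j\in[1,1+\varepsilon]$, $j\le k$, with $\int(1-\sum_jz_je^{-s_jt})^2m\le\varepsilon/2$. Let $d=kM$, let $R$ contain each $\sqrt{s_j}$ exactly $M$ times, and give the corresponding points the weight $z_j/M$. By \eqref{eq:radial},
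\[
P_{\K}(0\mid R\cS)\le\frac\varepsilon2+\frac{1+\sigma^2}M\sum_jz_j^2,
\]
which is at most $\varepsilon$ for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fbm}]
Since $V_H(x\mid\cS)$ is an infimum over finite subsets of $\cS$, we may assume that $\cS$ is a finite subset of some $\R^d$. We may also assume $x=0$, because $V_H$ involves only increments. The identity $r^{2H}=\frac H{\Gamma(1-H)}\int_0^\infty(1-e^{-tr^2})t^{-1-H}dt$ gives
\[
V_H=\frac H{2\Gamma(1-H)}\ \inf_{\sum_ib_i=1}\int_0^\infty\|\lambda_b\|_t^2\,t^{-1-H}dt .
\]
As $w_{H,T}(t)\le T^Ht^{-1-H}$, we have $Q_H^T(0)\le CT^HV_H$ for all $T>0$. There is therefore a constant $c_0$ such that $T^HV_H\le c_0$ implies $Q^T_{H'}(0)\le4^{-2-H'}$. For $H'\ge H$ this follows from monotonicity in the smoothness, and for $H'<H$ it follows from \eqref{eq:iterate}.

For every such $T$, Lemma~\ref{lem:local} and $H'<1$ give
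\[
V_{H'}\le\frac CT\int_0^Tt^{-H'}dt+CT^{-H'}\le CT^{-H'}.
\]
Taking $T^H=c_0/V_H$, or $T\to\infty$ if $V_H=0$, gives $V_{H'}^{1/H'}\le CV_H^{1/H}$. Exchanging $H$ and $H'$ completes the proof.
\end{proof}

\end{document}
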